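# Representing piecewise linear functions with GroupSort networks of nearly linear size

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many neurons are needed to represent a continuous piecewise linear function with $m$ convex linear regions? The best dimension-free bounds, for GroupSort and ReLU networks alike, are quadratic in $m$. We prove that $O(m\log^3 m)$ neurons suffice in every dimension, which is optimal up to the logarithmic factor. With larger groups, bounded depth and size $O(m^{1+\varepsilon})$ can be achieved together. The network sorts the values of the affine pieces and finds the active one by a binary search that is continuous and yet exact. It uses large weights. We also show that the max–min formula behind the quadratic bounds is false in general, and we give a valid replacement.

## 1 Introduction

ReLU networks compute exactly the continuous piecewise linear functions (Arora et al., 2018), and so do the GroupSort networks of Anil et al. (2019). A basic question is how the number of neurons must grow with the number of pieces. The general bounds of He et al. (2020) are exponential. For a function with $m$ convex pieces, Tanielian et al. (2021, Corollary 1) stated a bound of order $m^2$ for GroupSort networks, independent of the dimension. Chen et al. (2022) obtained the same order for ReLU networks.

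Smaller networks are known in special cases. These include functions on the line (Daubechies et al., 2022), on the plane (Zanotti, 2025) and on finite element meshes (He et al., 2020), as well as functions with a small difference-of-convex decomposition (Brandenburg et al., 2025). Recent work has also addressed minimal depth (Rueß et al., 2026) and approximation by GroupSort networks (González-Sanz et al., 2026). There is a natural obstacle to a subquadratic size in general. Already in dimension 3, every two regions can share a wall, so a construction that spends one neuron per wall is quadratic.

This article determines the dimension-free exponent for functions whose linear regions are convex.

(i) Every such function with $m$ regions is represented exactly, on all of $\mathbb R^d$, by a ReLU network or a GroupSort network of size $O(m\log^3 m)$. Size $m$ can be necessary.

(ii) Larger groups give size $O(m^{1+\varepsilon})$ at a depth that depends on neither $m$ nor $d$.

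(iii) A max–min formula in the affine pieces may need exponentially many terms, even when the regions are convex. This invalidates the usual proof of the quadratic bound. We give another proof, which preserves the norm constraints of Tanielian et al. (2021).

The networks in (i) and (ii) satisfy those constraints only after their output is scaled down. We do not determine the optimal size under the constraints.

Section 2 fixes the setting. Section 3 treats groups of size 2, and Section 4 treats larger groups. The proofs are in the Appendix.

## 2 Mathematical context

We write $u_+=\max(u,0)$ and $[m]=\{1,\dots,m\}$. Constants in $O(\cdot)$ are absolute in all formal statements.

A *GroupSort network with grouping size at most $k$* is a map
$$D(x)=V_q\,\sigma\big(\cdots\sigma(V_1x+c_1)\cdots\big)+c_q .$$
Each hidden layer is split into groups of at most $k$ coordinates, and $\sigma$ sorts each group. The *depth* is $q$ and the *size* is the sum of the hidden widths. A group with one coordinate simply carries a value to the next layer.

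Tanielian et al. (2021) require all groups to have exactly $k$ coordinates. For $k=2$ this at most doubles the size, since a singleton $u$ can be replaced by the pair $(u,u)$. Passing to a ReLU network also at most doubles the size: $u=u_+-(-u)_+$, and the sorted pair $(u,v)$ is linear in the four numbers $(\pm u\pm v)_+$.

The *norm constraints* of Tanielian et al. (2021, Assumption 1) are
$$\|V_1\|_{2,\infty}\le 1,\qquad \|V_i\|_\infty\le 1\quad(2\le i\le q). \tag{1}$$
That is, the rows of $V_1$ have Euclidean norm at most 1, and all other rows have $\ell_1$ norm at most 1. We leave the offsets free, and impose (1) only where stated.

**Definition 1.** A continuous function $f:\mathbb R^d\to\mathbb R$ has *$m$ convex pieces*, $m\ge2$, if there are closed convex polyhedra $\Omega_1,\dots,\Omega_m$ and affine functions $\ell_1,\dots,\ell_m$ such that the $\Omega_i$ cover $\mathbb R^d$, have nonempty disjoint interiors, and $f=\ell_i$ on $\Omega_i$. An intersection $\Omega_i\cap\Omega_j$ of dimension $d-1$ is a *wall*. The wall is *flat* if $\ell_i$ and $\ell_j$ are the same function. We let $p$ be the number of distinct hyperplanes spanned by flat walls.

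The pieces need not meet face to face. The *linear regions* of $f$ are the closures of the connected components of the set on which $f$ is locally affine. If these regions are convex, we take them as the pieces, and then $p=0$. Flat walls arise only when a linear region is cut into several pieces.

Let $h_1=0,\dots,h_p=0$ be affine equations of the $p$ hyperplanes. Throughout, we write $y_j=\ell_j(x)$, and $z_1\le\dots\le z_m$ for these values in increasing order.

**Lemma 1.** *There are sets $A_i,B_i\subseteq[m]$, sets $C_i\subseteq\{\pm h_1,\dots,\pm h_p\}$ and a constant $H\ge1$ with the following property. Put*
$$\gamma_i=\sum_{h\in C_i}h(x)_+,\qquad \Delta_i=\max\Big\{\gamma_i,\ \max_{j\in A_i}(y_j-y_i),\ \max_{j\in B_i}(y_i-y_j)\Big\},$$
*where empty maxima are omitted. Then $\Omega_i=\{x:\Delta_i=0\}$, and $|f(x)-y_i|\le H\Delta_i$ for all $x$ and $i$.*

The constant $H$ depends on the geometry of $f$. It will affect the weights but not the architecture.

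Fix $2\le k\le m$ and set $\lambda=\lceil\log_k(m+1)\rceil$. We use the following classical result: $m$ numbers can be sorted by a fixed network of $O(\lambda)$ levels, each of which sorts disjoint groups of at most $k$ entries. This is due to Ajtai et al. (1983) for bounded $k$; see Chvátal (1992) for large $k$.

We run this sorting network once on $y$. The *stored values* are the $y_j$, the $\gamma_i$, and the entries at all its levels. There are $O(m\lambda)$ of them. A *block* is a network of $O(\lambda)$ layers of width $O(km)$, with grouping size at most $k$, whose layers may also read the stored values. The cost of carrying these values is counted at the end.

## 3 Representing functions with a grouping size 2

In this section the reader may take $k=2$, so that $\lambda=O(\log m)$. The intermediate results are stated for every $k$ because Section 4 reuses them.

### 3.1 Max–min formulas

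Every continuous piecewise linear function is a maximum of minima of its affine pieces (Tarela and Martínez, 1999; Ovchinnikov, 2002). The proof of Corollary 1 of Tanielian et al. (2021) uses a stronger assertion, attributed there to He et al. (2020): if the pieces are convex, then
$$f=\max_{i\in[m]}\ \min_{j\in S_i}\ell_j \tag{2}$$
for suitable $S_i\subseteq[m]$. Chen et al. (2022) rely on a formula of the same kind. This assertion is false.

**Proposition 1.** *For every $n\ge1$ there is a function on $\mathbb R^{n+1}$ with $5n+2$ linear regions, all convex, such that every expression of it as a maximum of minima of its affine pieces contains at least $2^n$ minima.*

The quadratic bound survives if new affine functions are allowed. The argument is a convex separation, in the spirit of Gorokhovik and Zorko (1994).

**Proposition 2.** *If $f$ is 1-Lipschitz and has $m$ convex pieces, then $f=\max_{i\in[m]}\min_{j\in[m]}\ell_{ij}$ for some 1-Lipschitz affine functions $\ell_{ij}$. Hence $f$ is represented by a network satisfying (1), with grouping size 2, depth $2\lceil\log_2m\rceil+1$ and size at most $8m^2$.*

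To go below $m^2$, we abandon max–min formulas. Since $f(x)$ is one of $z_1,\dots,z_m$, we look for it by binary search. This requires a cheap comparison of $f(x)$ with a given number, and a way of searching without branching.

### 3.2 Comparing $f(x)$ with a number

The first step estimates the error of a guess $s$. It compares every $y_j$ with $s$, instead of comparing the $y_j$ with one another.

**Lemma 2.** *A block with input $s\in\mathbb R$ computes a number $E(s)$ such that*
$$|s-f(x)|\le E(s)\le 6mH\,|s-f(x)|.$$

The estimate does not reveal the sign of the error. It does tell us how accurately the inequalities defining the pieces need to be checked. The next lemma checks all of them at once, up to a tolerance supplied as an input.

**Lemma 3.** *Let $A_1,\dots,A_m\subseteq[m]$. A block with input $a\ge0$ computes numbers $P_1,\dots,P_m\ge0$ such that*

- *$P_i=0$ if $y_j\le y_i$ for all $j\in A_i$;*
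- *$P_i\ge a$ if $y_j\ge y_i+a$ for some $j\in A_i$.*

*The same holds with $-y$ in place of $y$.*

There may be on the order of $m^2$ inequalities here. The proof spreads the sorted values out exponentially, so that sums behave like maxima, and then runs the sorting network backwards. Exponential encodings of extrema are an old idea (e.g., Yuval, 1976), and so is routing backwards through a sorting network. What we need is a continuous piecewise linear version of both.

**Lemma 4.** *A block with input $s\in\mathbb R$ computes $G^+(s)$ and $G^-(s)$ such that*
$$\begin{aligned}
G^+(s)&\ge(s-f(x))_+, & G^+(s)&=0\ \text{ if } s\le f(x),\\
G^-(s)&\ge(f(x)-s)_+, & G^-(s)&=0\ \text{ if } s\ge f(x).
\end{aligned} \tag{3}$$

### 3.3 Exact representation

Searching sorted values with a threshold test is familiar from bottleneck optimization (Edmonds and Fulkerson, 1970). A network, however, cannot branch on the result of a comparison (see Hertrich and Sering, 2023). The signal in (3) fades as $s$ approaches $f(x)$, and it may become too weak to select the next query.

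The key observation is that a weak signal certifies a small error. The next query then only has to move a short distance, and the signal is strong enough for that.

**Proposition 3.** *Suppose that $f(x)\in\{z_1,\dots,z_m\}$ and that $G^\pm$ satisfy (3). Then $f(x)$ is computed exactly in $\lambda$ rounds. Each round consists of $k-1$ parallel evaluations of $(G^+,G^-)$ and $O(1)$ further layers of width $O(km)$.*

This leads to the main result.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ have $m$ convex pieces, and let $p$ be as in Definition 1. Then $f$ is represented on $\mathbb R^d$ by a GroupSort network with grouping size 2, and by a ReLU network, with*
$$\text{depth } O(\log^2m)\qquad\text{and}\qquad\text{size } O(m\log^3m+p).$$
*If skip connections are allowed, $O(m\log^2m+p)$ ReLU units suffice. In particular, a function with $m$ linear regions, all convex, is represented with size $O(m\log^3m)$.*

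The term $p$ is often small for nonconvex regions too. If every linear region is cut into at most $c$ pieces, then $p\le cm/2$. If the pieces are the leaves of a linear decision tree, then $p\le m-1$. For an arbitrary convex partition we only know that $p\le\binom m2$.

No dimension-free bound can have a smaller exponent.

**Proposition 4.** *For $d\ge m$, the function $\max(x_1,\dots,x_m)$ has $m$ linear regions, all convex. Any network representing it has size at least $m$, whatever its depth and grouping size. With skip connections, at least $m-1$ ReLU units are needed.*

Definition 1 applies unchanged to vector-valued maps, and one search serves all the coordinates.

**Corollary 1.** *A continuous map $F:\mathbb R^d\to\mathbb R^n$ with $m$ convex pieces and no flat wall is represented by a network with grouping size 2, or by a ReLU network, of size $O(m\log^3m+nm)$.*

For example, this covers the Euclidean projection onto a polyhedron with $m$ nonempty faces.

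## 4 Impact of the grouping size

Tanielian et al. (2021, Section 4) argue that larger groups make a network more expressive. Their Corollary 3 gives the size $(m^2-1)/(k-1)$, but this figure counts one unit per group. Measured by the sum of the widths, that construction remains quadratic for every $k$.

In our construction, larger groups shorten both the sorting network and the search.

**Theorem 2 (Extension of Theorem 1).** *Let $f$ have $m$ convex pieces, let $2\le k\le m$, and put $\lambda=\lceil\log_k(m+1)\rceil$. Then $f$ is represented on $\mathbb R^d$ by a network with grouping size at most $k$,*
$$\text{depth } O(\lambda^2)\qquad\text{and}\qquad\text{size } O\big(m\lambda^2(k^2+\lambda)+p\big).$$
*In particular, for $0<\varepsilon\le1$, the choice $k=\lceil m^{\varepsilon/2}\rceil$ gives depth $O(\varepsilon^{-2})$ and size $O(\varepsilon^{-3}m^{1+\varepsilon}+p)$. On any prescribed compact set, the same bounds hold with all groups of size exactly $k$.*

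Table 1 collects the bounds.

| Network | Depth | Size | Satisfies (1) | Reference |
|---|---|---|---|---|
| GroupSort, $k=2$ | $O(\log m)$ | $O(m^2)$ | yes | Tanielian et al. (2021); Proposition 2 |
| ReLU | $O(\log m)$ | $O(m^2)$ | no | Chen et al. (2022); Proposition 2 |
| GroupSort, $k=2$, or ReLU | $O(\log^2m)$ | $O(m\log^3m)$ | no | Theorem 1 |
| ReLU with skip connections | $O(\log^2m)$ | $O(m\log^2m)$ | no | Theorem 1 |
| GroupSort, $k=\lceil m^{\varepsilon/2}\rceil$ | $O(\varepsilon^{-2})$ | $O(\varepsilon^{-3}m^{1+\varepsilon})$ | no | Theorem 2 |
| Lower bound | any | $m-1$ | | Proposition 4 |

*Table 1: Dimension-free bounds for 1-Lipschitz functions with $m$ linear regions, all convex.*

## 5 Conclusion

When the linear regions of a function are convex, a polylogarithmic number of neurons per region is enough, however many walls there are. Sorting is the central operation, even when the final network uses only ReLUs.

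The saving concerns neurons. The matrices are dense, and some weights are exponentially large. By positive homogeneity, the networks can be rescaled to satisfy (1), but they then represent only a small multiple of $f$. It remains open whether nearly linear size is possible under (1) for $f$ itself, and whether the term $p$ can be removed.

## A Technical results

In the proofs of Lemmas 2 and 4 and Proposition 3, the point $x$ is fixed and we write $f$ for $f(x)$. Linear combinations cost no neurons, since they are absorbed into the next weight matrix.

### A.1 Proof of Lemma 1

The polyhedron $\Omega_i$ is the intersection of the half-spaces determined by its facets. Each facet is covered by the other pieces, because they are closed and cover the complement of $\Omega_i$. Hence some $\Omega_j$ meets this facet in dimension $d-1$.

The function $\ell_j-\ell_i$ vanishes on this wall. If it is not identically zero, its zero set is the hyperplane of the facet. The corresponding half-space is then $\{\ell_j\le\ell_i\}$ or $\{\ell_j\ge\ell_i\}$, and we put $j$ in $A_i$ or $B_i$ accordingly. Otherwise the wall is flat. The half-space is then $\{h\le0\}$ for some $h\in\{\pm h_1,\dots,\pm h_p\}$, and we put $h$ in $C_i$. This gives $\Omega_i=\{\Delta_i=0\}$.

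By Hoffman (1952), the distance to a nonempty polyhedron defined by finitely many affine inequalities is at most a constant times the largest violation of these inequalities. So there is $\kappa$ such that
$$\operatorname{dist}(x,\Omega_i)\le\kappa\Delta_i\qquad\text{for all } x \text{ and } i. \tag{4}$$
The function $f-\ell_i$ is Lipschitz, being continuous with finitely many affine pieces, and it vanishes on $\Omega_i$. The existence of $H$ follows. ∎

### A.2 Proof of Proposition 1

Use coordinates $x_0,\dots,x_n$. For $r\in[n]$, put
$$\alpha_r^\pm=\pm x_r-(x_0-r),\qquad \beta_r=x_0-r-1,\qquad \pi_r=\min\{0,\max(\alpha_r^+,\alpha_r^-,\beta_r)\}.$$
The function $\pi_r$ is nonzero exactly on the prism $\{|x_r|<x_0-r<1\}$. Define
$$f=g+\sum_{r=1}^n\pi_r,\qquad g=\eta\sum_{r=1}^{n+1}|x_0-r|.$$
Let $g_0,\dots,g_{n+1}$ be the successive affine pieces of $g$. Choose $\eta\in(0,1/2)$ so small that $|g_r|<1/4$ for all $r$ whenever $0\le x_0\le n+1$.

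For $r\in[n]$, the slab $\{r\le x_0\le r+1\}$ consists of five convex pieces. Three lie in the prism and carry $g_r+\alpha_r^+$, $g_r+\alpha_r^-$ and $g_r+\beta_r$. The other two carry $g_r$ and meet only in codimension 2. Together with the half-spaces $\{x_0\le1\}$ and $\{x_0\ge n+1\}$, this makes $5n+2$ pieces. Across a boundary of a slab, $\partial f/\partial x_0$ changes by $2\eta$ plus an integer. So no wall is flat.

Suppose that $f=\max_{S\in\mathcal S}\min_{\ell\in S}\ell$, where each $S$ is a set of affine pieces of $f$. For $\tau\in\{\pm\}^n$, let $x^\tau$ be the point with $x_0=0$ and $x_r=\tau_r(n+2)$ for $r\in[n]$. Choose $S^\tau\in\mathcal S$ attaining the maximum at $x^\tau$.

We have $f(x^\tau)>-1/4$, whereas $\beta_r(x^\tau)\le-2$ and $\alpha_r^{-\tau_r}(x^\tau)\le-2$. Thus $S^\tau$ contains neither $g_r+\beta_r$ nor $g_r+\alpha_r^{-\tau_r}$, for any $r$.

Suppose that it also omits $g_r+\alpha_r^{\tau_r}$ for some $r$. Obtain $x'$ from $x^\tau$ by setting $x_0=r+1/2$ and $x_r=0$. For $r'\ne r$ we have $\alpha_{r'}^{\tau_{r'}}(x')>0$, so every member of $S^\tau$ exceeds $-1/4$ at $x'$. But $f(x')=g(x')-1/2<-1/4$, a contradiction.

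Hence $S^\tau$ determines $\tau$, and $|\mathcal S|\ge2^n$. This contradicts (2) as soon as $n\ge5$. ∎

### A.3 Proof of Proposition 2

Fix $i$ and $j$. The expression $u\cdot(x-x')-f(x)+f(x')$ is affine in $u$, and affine in $(x,x')\in\Omega_i\times\Omega_j$. The unit ball is compact, so the minimax theorem (Sion, 1958) gives
$$\max_{\|u\|\le1}\inf_{x,x'}\big[u\cdot(x-x')-f(x)+f(x')\big]=\inf_{x,x'}\big[\|x-x'\|-f(x)+f(x')\big]\ge0.$$
For a maximizer $u$, there is therefore a number $b$ with
$$\sup_{x\in\Omega_i}\big(f(x)-u\cdot x\big)\le b\le\inf_{x'\in\Omega_j}\big(f(x')-u\cdot x'\big).$$
The function $\ell_{ij}(x)=u\cdot x+b$ is at least $f$ on $\Omega_i$ and at most $f$ on $\Omega_j$. Consequently $\min_j\ell_{ij}\le f$ everywhere, with equality on $\Omega_i$. This proves the formula.

Repeat indices to replace $m$ by $M=2^{\lceil\log_2m\rceil}$, and compute the minima and the maximum by binary trees. The hidden widths are $M^2,M^2/2,\dots,2$, with sum at most $8m^2$. Every row after the first layer selects one coordinate, so (1) holds. ∎

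### A.4 Proof of Lemma 2

Define
$$e_i(s)=|y_i-s|+\sum_{j\in A_i}(y_j-s)_++\sum_{j\in B_i}(s-y_j)_++\gamma_i,\qquad E(s)=2H\min_ie_i(s).$$
Since $y_j-y_i\le(y_j-s)_++|y_i-s|$, and similarly for $y_i-y_j$, we have $\Delta_i\le e_i(s)$. By Lemma 1, for every $i$,
$$|s-f|\le|s-y_i|+H\Delta_i\le2He_i(s).$$
This is the lower bound on $E(s)$.

Now take $i$ with $x\in\Omega_i$. Then $y_i=f$ and $\gamma_i=0$. The other terms of $e_i(s)$ number at most $3m$, and each is at most $|s-f|$. This gives the upper bound.

One layer sorts the $m$ pairs $(y_j-s,0)$. All the $e_i(s)$ are linear in its outputs and the stored $\gamma_i$. A $k$-ary tree then computes their minimum in at most $\lambda$ layers of width at most $m$. ∎

### A.5 Proof of Lemma 3

Set $R=m+1$ and $K=mR^m$. Define
$$\Psi(u)=\min_{l\in[m]}\big\{aR^l+K(u-z_l)_+\big\},\qquad P_i=\Big(\sum_{j\in A_i}\Psi(y_j)-m\Psi(y_i)\Big)_+.$$
The function $\Psi$ is nondecreasing, $K$-Lipschitz and at least $a$.

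*Correctness.* If $y_j\le y_i$ for all $j\in A_i$, monotonicity gives $P_i=0$.

Suppose instead that $y_j\ge y_i+a$ for some $j\in A_i$. We may assume $a>0$. Among the gaps between $y_i$ and $y_j$ in the sorted list, one has length at least $a/m$. So for some $l<m$,
$$y_i\le z_l,\qquad z_{l+1}\le y_j,\qquad z_{l+1}-z_l\ge a/m.$$
The term of index $l$ shows that $\Psi(y_i)\le aR^l$. In the minimum defining $\Psi(y_j)$, the terms of index greater than $l$ are at least $aR^{l+1}$. The remaining terms are at least $Ka/m=aR^m\ge aR^{l+1}$. Hence $\Psi(y_j)\ge(m+1)\Psi(y_i)$, and $P_i\ge\Psi(y_i)\ge a$.

*Evaluation at the sorted values.* In the minimum defining $\Psi(z_l)$, indices greater than $l$ can be dropped. Therefore
$$\Psi(z_l)=Kz_l+\min_{l'\le l}\big(aR^{l'}-Kz_{l'}\big).$$
To compute these prefix minima, start from $b_l=aR^l-Kz_l$. For $r=0,\dots,\lambda-1$, simultaneously replace each $b_l$ by the minimum of the entries $b_{l-jk^r}$ with $0\le j<k$ and $l-jk^r\ge1$. This takes $\lambda$ layers of width at most $km$.

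*Evaluation at the original values.* Consider one group of the sorting network, with outputs $u_1,\dots,u_g$, where $g\le k$. For each input $u$ of this group,
$$\Psi(u)=\min_{l\le g}\big\{\Psi(u_l)+K(u-u_l)_+\big\}. \tag{5}$$
Indeed, every term is at least $\Psi(u)$, because $\Psi$ is nondecreasing and $K$-Lipschitz. Equality holds for an index with $u_l=u$.

The numbers $u$ and $u_l$ are stored. So (5) converts the values of $\Psi$ at one level of the sorting network into its values at the preceding level, using two layers of width $O(km)$. After $O(\lambda)$ such steps we have all the $\Psi(y_j)$. One more layer gives all the $P_i$.

For $-y$, negate the stored entries and read the sorted list in reverse. The argument is unchanged, since (5) only uses that the outputs of a group are a permutation of its inputs. ∎

### A.6 Proof of Lemma 4

Compute $E=E(s)$ by Lemma 2, and set $a=E/(6mH^2)$. Then $Ha\le|s-f|$.

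Apply Lemma 3 to $y$ with the sets $A_i$, and to $-y$ with the sets $B_i$. Let $Q_i$ be the sum of the two outputs of index $i$ and $\gamma_i$. Then
$$x\in\Omega_i\ \Longrightarrow\ Q_i=0,\qquad\qquad \Delta_i\ge a\ \Longrightarrow\ Q_i\ge a.$$
Define
$$G^\pm(s)=\sum_{i=1}^m\Big(\min\{\pm(s-y_i),\,E\}-6mH^2Q_i\Big)_+.$$
This adds $O(1)$ layers of width $O(m)$, so the whole computation is a block.

For an index with $x\in\Omega_i$, we have $y_i=f$ and $Q_i=0$. Since $E\ge|s-f|$, the corresponding term of $G^+(s)$ equals $(s-f)_+$. Thus $G^+(s)\ge(s-f)_+$.

Now let $s\le f$, and suppose that the term of index $i$ in $G^+(s)$ is positive. Then $y_i<s$ and $Q_i<a$. The latter gives $\Delta_i<a$, so Lemma 1 yields
$$|y_i-f|<Ha\le|s-f|.$$
This is impossible when $y_i<s\le f$. Hence $G^+(s)=0$. The argument for $G^-$ is symmetric. ∎

### A.7 Proof of Proposition 3

Let $N=k^\lambda$, so that $m<N\le km$. Put $z_l=z_m$ for $m<l<N$. For the analysis only, put $z_0=-\infty$ and $z_N=+\infty$. For $0\le r\le\lambda$, consider the disjoint, possibly empty, open intervals
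$$I_{r,v}=\big(z_{vk^{\lambda-r}},\ z_{(v+1)k^{\lambda-r}}\big),\qquad 0\le v<k^r.$$
After $r$ rounds, the network holds a number $t$ and numbers $w_v\ge0$, $0\le v<k^r$, such that

(a) $t\le f\le t+\sum_vw_v$;

(b) $w_v>0$ implies $f\in I_{r,v}$.

For $r=0$, take $t=z_1$ and $w_0=z_m-z_1$.

*One round.* Let $r<\lambda$. Write $\zeta_{v,j}=z_{(vk+j)k^{\lambda-r-1}}$ for $0\le j\le k$, so that $I_{r+1,vk+j}=(\zeta_{v,j},\zeta_{v,j+1})$. The network computes
$$\begin{aligned}
s_j&=t+\sum_v\min\big\{(\zeta_{v,j}-t)_+,\ w_v\big\} &&(1\le j<k),\\
t'&=\max\Big\{t,\ \max_{1\le j<k}\big(s_j-G^+(s_j)\big)\Big\},\\
w'_{vk+j}&=\min\big\{w_v,\ G^-(s_j),\ G^+(s_{j+1})\big\} &&(0\le j<k).
\end{aligned}$$
In the last line, terms involving $s_0$ or $s_k$ are omitted. Apart from the $k-1$ evaluations of $(G^+,G^-)$, this takes $O(1)$ layers of width $O(k^{r+1})=O(km)$.

*Preservation of (a) and (b).* By (3), $s-G^+(s)\le f$ for every $s$. Hence $t\le t'\le f$. If all the $w_v$ vanish, then $t=t'=f$ and all the new $w'$ vanish, so both properties persist.

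Otherwise, (b) shows that exactly one $w_v$ is positive. Then $s_j$ is the projection of $\zeta_{v,j}$ onto $[t,t+w_v]$. This interval contains $f$, so $s_j$ lies between $f$ and $\zeta_{v,j}$. Moreover, $s_1\le\dots\le s_{k-1}$. For the analysis, set $s_0=-\infty$ and $s_k=+\infty$.

Only the numbers $w'_{vk+j}$ with this $v$ can be positive. If one of them is, then (3) gives $s_j<f<s_{j+1}$, and therefore $\zeta_{v,j}<f<\zeta_{v,j+1}$. For $j=0$ or $j=k-1$, the outer inequality follows from $f\in I_{r,v}$. This proves (b).

If some $s_j$ equals $f$, then $t'=f$ and (a) holds. Otherwise choose $j$ with $s_j<f<s_{j+1}$. We have
$$\begin{aligned}
f-t'&\le f-t\le w_v,\\
f-t'&\le f-s_j\le G^-(s_j) &&\text{if } j\ge1,\\
f-t'&\le f-s_{j+1}+G^+(s_{j+1})\le G^+(s_{j+1}) &&\text{if } j\le k-2,
\end{aligned}$$
where the second line uses $G^+(s_j)=0$. Thus $f-t'\le w'_{vk+j}$, which proves (a).

*Termination.* No interval $I_{\lambda,v}=(z_v,z_{v+1})$ contains any of $z_1,\dots,z_m$. Since $f$ is one of these numbers, (b) forces all the $w_v$ to vanish after $\lambda$ rounds. Then (a) gives $t=f$. ∎

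### A.8 Proofs of Theorems 1 and 2

The first hidden layer carries $y_1,\dots,y_m$ and sorts the $p$ pairs $(h_u(x),0)$. Its width is $m+2p$, and the $\gamma_i$ are linear in its outputs. The next $O(\lambda)$ layers run the sorting network. Each stored value is carried through all later layers by a singleton group, which adds $O(m\lambda)$ to their widths.

We then apply Proposition 3 with the blocks of Lemma 4. Each of the $\lambda$ rounds runs $k-1$ blocks in parallel. It therefore has $O(\lambda)$ layers of width $O(k^2m+m\lambda)$. The resulting network represents $f$ on $\mathbb R^d$, with the depth and size stated in Theorem 2. For $k=\lceil m^{\varepsilon/2}\rceil$, we have $k^2\le4m^\varepsilon$ and $\lambda=O(1/\varepsilon)$.

To obtain groups of size exactly $k$ on a compact set, we use the offset device of Anil et al. (2019). In a layer of width $\nu$, pack the groups greedily into bins of capacity $k$, and fill the unused places with constant singletons. Any two consecutive bins hold more than $k$ original entries, so the new width is at most $2\nu+k$. All entries are bounded on the compact set. Adding sufficiently separated offsets to the groups in a bin therefore makes the sort act on each group separately. The offsets are subtracted in the next affine map. This proves Theorem 2.

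Taking $k=2$ and using the conversions of Section 2 gives the layered networks of Theorem 1. With skip connections, carrying a value is free and sorting a pair costs one ReLU. There are $O(\lambda^2)$ layers with $O(m)$ pairs each, in addition to the first $p$ pairs. This gives $O(m\log^2m+p)$ units. ∎

### A.9 Proof of Proposition 4

The linear regions are the $m$ convex cones $\{x_i\ge x_j\text{ for all }j\in[m]\}$. Setting the remaining coordinates to zero, we may assume $d=m$.

If $V_1v=0$, then $f(x+v)=f(x)$ for all $x$. Taking $x_i$ much larger than the other coordinates gives $v_i=0$. So $V_1$ is injective, and the first hidden layer has width at least $m$.

With skip connections, each of the $N$ units receives a linear form in $x$, a constant, and a combination of earlier units. On the common kernel of these $N$ forms, all units are constant, so the output is affine. If $N\le m-2$, this kernel contains a vector $v$ whose coordinates are not all equal. But then $f(v)+f(-v)>0=2f(0)$, a contradiction. ∎

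### A.10 Proof of Corollary 1

Let $F_i$ be the affine map carried by $\Omega_i$. For a generic $\theta\in\mathbb R^n$, the function $f=\theta\cdot F$ has no flat wall. Write $\ell_i=\theta\cdot F_i$.

Across a wall, $F_i-F_j$ vanishes on the hyperplane $\{\ell_i=\ell_j\}$, so it is a constant vector times $\ell_i-\ell_j$. Any two pieces are connected by a chain of walls. Hence each $F_i(x)-F_1(x)$ is a linear function of $y$.

Compute $f(x)$ by Theorem 1, carrying $F_1(x)$ along. One further layer gives the numbers $e_i=e_i(f(x))$ of Section A.4. They satisfy $e_i\ge\Delta_i$, and $e_i=0$ when $x\in\Omega_i$. By (4), there is a constant $K'$ such that $\|F(x)-F_i(x)\|_\infty\le K'e_i$ for all $x$ and $i$. Therefore, coordinate by coordinate,
$$F(x)=\max_i\big(F_i(x)-K'e_i\big).$$
The $n$ binary trees for these maxima have total size $O(nm)$, and carrying $F_1(x)$ costs $O(n\log^2m)=O(nm)$. ∎
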